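# Deterministic Algorithms Compute Approximate Stationarities of Lipschitz Juntas in Θ(log d / log log d) Queries

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the ambient dimension $d$ affects the deterministic oracle complexity of Goldstein stationarity for a Lipschitz function of $k$ unknown coordinates (a $k$-junta). The complexity is dimension-free for $k\le2$. For every fixed $k\ge3$ and all sufficiently small fixed tolerances, it is $\Theta(\log d/\log\log d)$. The lower bound holds for piecewise linear functions and a local oracle. The upper bound uses only function values, and its leading coefficient is $O(k^4)$ whatever the tolerances. It is smaller than the $\Omega(\log d)$ cost of minimizing a junta, or of finding a stationary point from inexact values. If the coordinates are replaced by a fixed number $k\ge2$ of unknown linear forms, the complexity is $\Theta(d)$. The linear lower bound of Tian and So is therefore tight for the kind of function used to prove it.

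**Keywords** Goldstein stationarity · Oracle complexity · Derandomization · Juntas · Effective dimension

**Mathematics Subject Classification (2020)** 68Q25 · 90C56 · 90C60

## 1 Introduction

An objective with many inputs often depends on only a few of them. This is a standard explanation for the success of random search and random embeddings in black-box optimization [2, 17]. We ask how far such structure can replace randomness in nonconvex nonsmooth optimization.

The problem under study is
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. The goal is an $(\varepsilon,\delta)$-Goldstein approximately stationary (GAS) point, meaning that some convex combination of subgradients taken within distance $\delta$ has norm at most $\varepsilon$. Randomized algorithms find one with a number of oracle calls independent of $d$ [5, 16, 18]. Deterministic algorithms need $\Omega(d)$ calls [12, 15], and in fact exponentially many [7, 13].

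The exponential bounds use functions of all $d$ variables. The "wedge" of Tian and So [15], in contrast, has only two variables, and it is used in two ways. In the given coordinates, it defeats the deterministic algorithms that never explore a locally flat coordinate. After an adversarial rotation, it defeats all deterministic algorithms for about $d$ steps. This raises two questions. Is the rotation necessary, or do functions of a few *coordinates* admit a dimension-free deterministic algorithm? And with the rotation, is $d$ the true order?

### 1.1 Our Results and Techniques

The rotation turns out to be necessary for two variables (Proposition 1). For three it is not, and Theorems 1 and 2 give the exact order of growth:

> *For each fixed $k\ge3$, computing a GAS point of a Lipschitz function of $k$ unknown coordinates deterministically takes $\Theta(\log d/\log\log d)$ oracle calls.*

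Theorem 3 answers the second question. For fixed $L,\Delta$, $0<\varepsilon<L/\sqrt3$ and $0<\delta<\Delta/L$, the dependence on $d$ is as follows. The lower bounds in the second row are essentially those of [15].

| $f$ depends on | $k=1$ | $k=2$ | fixed $k\ge3$ |
|---|---|---|---|
| $k$ unknown coordinates | $O(1)$ | $O(1)$ | $\Theta(\log d/\log\log d)$ |
| $k$ unknown linear forms | $O(1)$ | $\Theta(d)$ | $\Theta(d)$ |

For juntas, an adversary cannot hide a direction orthogonal to the queries, since a few generic queries leave no sparse direction of that kind. We use order instead. Each coordinate ranks the $T$ query points, and if $d-1>T^T$, then two coordinates other than the first rank them identically. The algorithm has then never compared two points between which one of these coordinates rises and the other falls. We hide a descent direction there.

The algorithm has to avoid the usual covering arguments, because merely visiting all quadrants of all coordinate planes takes $\log_2d$ points. It optimizes over the coordinates found so far and locates at most $k+1$ small balls on which the restricted function is nearly affine, with gradients that nearly cancel. It then tests whether these affine models survive a perturbation of the other coordinates. The test set needs to occupy only a *vanishing fraction* of each $k$-dimensional grid, which saves the factor $\log\log d$. If the test is passed, the point is stationary. If it fails, we find a new relevant coordinate by a search that reads $\Omega(\log\log d)$ bits of its index from each function value.

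### 1.2 Related Work

*Deterministic Complexity.* Kornowski [13] and Ding and Yuan [7] proved $\exp(\Omega(d))$ lower bounds, and [7] gives an $\exp(O(d))$ algorithm. Applied to functions of $k$ variables, these lower bounds depend on $k$ only. We know of no earlier lower bound for juntas that grows with $d$ under a local oracle. We use the resisting oracle of [15]. As in [7], we exclude stationarity by giving the hard function a constant slope along one direction.

*Functions of Few Variables.* DeVore, Petrova and Wojtaszczyk [6] approximate Lipschitz juntas on a cube from $O(\log d)$ deterministic samples, with a coefficient that is exponential in $k$ and depends on the accuracy; see also Foucart [8]. Alternating between testing a hypothesis and bisecting for a new relevant variable is classical in Boolean learning [3], and our outer loop follows that pattern. Our test sets are partial covering arrays, as studied in [14].

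*Affine Approximation.* A nearly maximal difference quotient forces a Lipschitz function to be nearly affine nearby. We take this principle from Bates et al. [1] and prove the algorithmic version that we need.

*Notation.* We write $[n]=\{1,\dots,n\}$, and $\mathbb B_R(x)$ is the closed Euclidean ball. For $S\subseteq[d]$, the subspace $\mathbb R^S\subseteq\mathbb R^d$ consists of the vectors supported in $S$, and $x_S$ is the projection of $x$ onto it.

*Organization.* Section 2 fixes the model. Section 3 states and discusses the results, Section 4 proves them, and Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Generalized Differentiation Theory

**Definition 1** Let $f$ be Lipschitz. Its Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of $\nabla f(x_n)$ along points of differentiability $x_n\to x$. Its Goldstein $\delta$-subdifferential is $\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in\mathbb B_\delta(x)}\partial f(y)$.

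**Fact 1 (cf. [4, 10])** *Let $f$ be $L$-Lipschitz.*

1. *The set $\partial_\delta f(x)$ is a nonempty compact convex subset of $\mathbb B_L(0)$.*
2. *If $p,p'\in\mathbb B_\delta(x)$, then $f(p)-f(p')=\langle\xi,p-p'\rangle$ for some $\xi\in\partial_\delta f(x)$.*
3. *A closed convex set that contains all gradients of $f$ on a neighborhood of $\mathbb B_\delta(x)$ contains $\partial_\delta f(x)$.*

### 2.2 Approximate Stationarity

**Definition 2** A point $x$ is $(\varepsilon,\delta)$-GAS for $f$ if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$.

If $x$ is not $(\varepsilon,\delta)$-GAS, then normalizing the shortest element of $\partial_\delta f(x)$ gives a unit vector $v$ with
$$\langle\xi,v\rangle>\varepsilon\qquad\text{for all }\xi\in\partial_\delta f(x).\tag{1}$$

### 2.3 Settings

*Local Oracle.* As in [15], a call at $x$ returns a function that agrees with $f$ on an undisclosed neighborhood of $x$. In particular, it reveals $f(x)$ and $\partial f(x)$.

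*Algorithm Class.* A deterministic algorithm chooses its queries, its stopping time and its output from the problem parameters and the germs of $f$ at its earlier queries. Only oracle calls are counted. For a class $\mathcal F$, let $Q_{\varepsilon,\delta}(\mathcal F)$ be the least number of calls within which some deterministic algorithm outputs an $(\varepsilon,\delta)$-GAS point of every $f\in\mathcal F$.

*Function Class.* Fix $L,\Delta>0$. Let $\mathcal F_d$ consist of the $L$-Lipschitz functions on $\mathbb R^d$ with $f(0)-\inf f\le\Delta$. For $k\le d$, define
$$\begin{aligned}\mathcal J_{k,d}&=\{f\in\mathcal F_d: f(x)\equiv f(x_J)\text{ for some }J\subseteq[d],\ |J|=k\},\\ \mathcal R_{k,d}&=\{f\in\mathcal F_d: f(x)\equiv H(Ux)\text{ for some }H\text{ and }U\in\mathbb R^{k\times d},\ UU^\top=I\}.\end{aligned}$$
The algorithm knows $k$, but not $J$ or $U$. By Fact 1, all Goldstein subgradients lie in $\mathbb R^J$ or in the row space of $U$, respectively.

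## 3 Deterministic Complexity for Functions of Few Variables

### 3.1 Main Results

Throughout, $C$ denotes an absolute constant. We begin with the dimension-free cases.

**Proposition 1** *For $0<\varepsilon\le L$ and $\delta>0$, both $Q_{\varepsilon,\delta}(\mathcal J_{2,d})$ and $Q_{\varepsilon,\delta}(\mathcal R_{1,d})$ are at most $C\big(1+\frac{\Delta}{\varepsilon\delta}\big)\frac L\varepsilon$.*

With a third coordinate, no such bound is possible.

**Theorem 1 (Juntas, lower bound)** *Let $r\ge1$ and $T\ge2$ be integers, and let $2r+1\le k\le d$. Suppose that $0\le\varepsilon<L/\sqrt{2r+1}$ and $0\le\delta<\Delta/L$. Then*
$$(rT)^T<\binom{d-1}{r}\quad\Longrightarrow\quad Q_{\varepsilon,\delta}(\mathcal J_{k,d})\ge T-1.$$
*In particular, $Q_{\varepsilon,\delta}(\mathcal J_{k,d})\ge r\ln d/\ln\ln d-2$ once $d$ is large enough in terms of $r$. The hard functions are piecewise linear.*

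**Theorem 2 (Juntas, upper bound)** *Let $3\le k\le d$, $0<\varepsilon\le L$ and $\delta>0$. Using function values only, a deterministic algorithm achieves*
$$Q_{\varepsilon,\delta}(\mathcal J_{k,d})\le Ck^4\,\frac{\ln d}{\ln\ln d}+\Big(1+\frac{\Delta}{\varepsilon\delta}\Big)\Big(\frac{kL}{\varepsilon}\Big)^{Ck}.$$

The costs of dimension and of accuracy are thus additive. For fixed $k\ge3$, $0<\varepsilon<L/\sqrt k$ and $0<\delta<\Delta/L$, the two theorems give
$$\Big\lfloor\frac{k-1}2\Big\rfloor-o(1)\ \le\ \frac{Q_{\varepsilon,\delta}(\mathcal J_{k,d})}{\ln d/\ln\ln d}\ \le\ Ck^4+o(1)\qquad(d\to\infty).$$
Taking $r=1$ gives the order $\Theta(\log d/\log\log d)$ for every $0<\varepsilon<L/\sqrt3$.

**Theorem 3 (Linear forms)** *Let $k\le d$, $0<\varepsilon\le L$ and $\delta>0$. Using function values only, a deterministic algorithm achieves*
$$Q_{\varepsilon,\delta}(\mathcal R_{k,d})\le Ck^2d\,\Big(1+\frac{\Delta}{\varepsilon\delta}\Big)\Big(\frac{8L}\varepsilon\Big)^k\ln\frac{8L}{\varepsilon}.$$
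*If $k\ge2$, $\varepsilon<L/\sqrt2$ and $\delta<\Delta/L$, then $Q_{\varepsilon,\delta}(\mathcal R_{k,d})\ge d-2$.*

**Remark 1** Fix $\varepsilon<L/32$ and $\delta<\Delta/L$. By [13, Theorem 3.1], a deterministic algorithm needs more than $(L/(32\varepsilon))^{k/2}$ iterates on $\mathcal F_k$ when $k\ge\lceil2\log_2(L/(8\varepsilon))\rceil$. Adding dummy variables embeds $\mathcal F_k$ in $\mathcal R_{k,d}$. Together with Theorem 3, this shows that $Q_{\varepsilon,\delta}(\mathcal R_{k,d})$ is polynomial in $d$ exactly when $k=O(\log d)$.

### 3.2 Discussion

*On Lower Bounds.* The construction behind [15, Theorem 2] shows that deterministic general zero-respecting algorithms, which never explore a locally flat coordinate, have no finite guarantee even on $\mathcal J_{2,d}$. Proposition 1 overcomes this obstruction by moving all flat coordinates together. Theorem 1 shows that on $\mathcal J_{3,d}$ no exploration rule gives a dimension-free guarantee.

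*On Upper Bounds.* Theorem 2 cannot be obtained by first recovering the function, and it cannot tolerate a fixed error in the values. Each already costs $\Omega(\log d)$ calls for two variables.

**Proposition 2** *Fix a deterministic algorithm and $T\ge1$.*

1. *If $d>2^T$, then for some $f\in\mathcal J_{2,d}$ the first $T$ queries all have value $\inf f+\Delta$.*
2. *Suppose that the oracle returns only values, with adversarial error at most $\eta>0$. Let $\eta+L\delta<\Delta$ and $\varepsilon<L$. If $d>\lceil4\Delta/\eta\rceil^T$, then for some $f\in\mathcal J_{2,d}$ and admissible errors, none of the first $T$ queries is $(\varepsilon,\delta)$-GAS.*

*Proof* Answer zero to every call. In the first case, two coordinates $i\ne j$ are positive at exactly the same queries. No query lies in $\{x_i>0>x_j\}$, so we may take $f(x)=\min\{0,\,L\|(x_i,x_j)-\frac{2\Delta}L(1,-1)\|-\Delta\}$.

In the second case, let $\omega$ be an odd triangle wave with slopes $\pm L/\sqrt2$ and amplitude $\Delta$. Its period is $P=4\sqrt2\Delta/L$. Cut $\mathbb R/P\mathbb Z$ into $\lceil4\Delta/\eta\rceil$ equal arcs. Some two coordinates $i\ne j$ share an arc at every query. Then $f(x)=\omega(x_i-x_j)$ satisfies $|f|\le\eta$ at the queries, and hence $|f|<\Delta$ near their $\delta$-balls. Near each such ball, $f$ is therefore affine with gradient of norm $L$. □

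## 4 Proofs

### 4.1 The Construction

Fix points $x^{(1)}=0,x^{(2)},\dots,x^{(T)}$ in $\mathbb R^d$, not necessarily distinct.

#### 4.1.1 A Tie Between Rankings

Call $(\psi,w)$ a *hidden slope* for these points if $w\in\mathbb R^d$ has $w_1=0$, the function $\psi:\mathbb R^d\to\mathbb R$ is piecewise linear, $1$-Lipschitz and independent of $x_1$, and
$$\psi(x^{(t)})=0\quad(t\in[T]),\qquad\psi(x+\tau w)=\psi(x)+\tau\quad(x\in\mathbb R^d,\ \tau\in\mathbb R).$$

**Lemma 1** *If $(rT)^T<\binom{d-1}r$, then there is a hidden slope such that $\psi$ depends on at most $2r$ coordinates and $\|w\|^2\le2r$.*

*Proof* For $j\in\{2,\dots,d\}$, define the rank vector $\rho_j\in\{0,\dots,T-1\}^T$ by
$$\rho_j(t)=\big|\{s\in[T]:x^{(s)}_j<x^{(t)}_j\}\big|.$$
A sum of $r$ rank vectors takes at most $(rT)^T$ values, so two different $r$-subsets of $\{2,\dots,d\}$ have the same sum. Let $w$ be the difference of their indicator vectors, and let $I=\operatorname{supp}(w)$. Then $1\le|I|=\|w\|^2\le2r$ and $\sum_{j\in I}w_j\rho_j=0$.

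There are no $s,t$ such that $w_j(x^{(t)}_j-x^{(s)}_j)>0$ for all $j\in I$. Indeed, these inequalities would give $w_j(\rho_j(t)-\rho_j(s))>0$ for all $j\in I$, whereas the latter terms sum to zero. Hence
$$\psi(x)=\max_{s\in[T]}\ \min_{j\in I}\ w_j\big(x_j-x_j^{(s)}\big)$$
satisfies $\psi(x^{(t)})\le0$, and the term $s=t$ gives equality. The remaining properties follow from $|w_j|=1$ for $j\in I$. □

#### 4.1.2 A Staircase Disguise

The next lemma plays the role of the wedge in [15], for an arbitrary hidden slope.

**Lemma 2** *Let $(\psi,w)$ be a hidden slope, $0<a<L$ and $0\le\delta<\Delta/L$. There is a piecewise linear $f\in\mathcal F_d$, depending only on $x_1$ and $\psi(x)$, such that for every $t\in[T]$,*
$$f(x)=a\big(x_1-x_1^{(t)}\big)\ \text{ near }x^{(t)},\qquad\operatorname{dist}\big(0,\partial_\delta f(x^{(t)})\big)\ge\frac a{\sqrt{1+\|w\|^2}}.$$

*Proof* Put $\gamma=(L-a)/(2a)$ and $Z=\{-x_1^{(t)}:t\in[T]\}$. Let $\phi:\mathbb R\to\mathbb R$ equal $z$ on $[z-\nu,z+\nu]$ for each $z\in Z$. Interpolate linearly between consecutive plateaus and extend by constants. For small $\nu>0$, the plateaus are disjoint and all slopes of $\phi$ lie in $[0,1+\gamma]$. Define
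$$F(x)=x_1+\phi\big(\psi(x)-x_1\big),\qquad f=\max\{aF,-\Delta\}.$$
For any $x,y$, there is an $s\in[0,1+\gamma]$ with
$$F(x)-F(y)=(1-s)(x_1-y_1)+s\big(\psi(x)-\psi(y)\big).$$
Since $|1-s|+s\le1+2\gamma=L/a$, both $aF$ and $f$ are $L$-Lipschitz. Near $x^{(t)}$, the argument of $\phi$ lies on the plateau around $-x_1^{(t)}$, so $F(x)=x_1-x_1^{(t)}$. In particular, $f(0)=0$ and $f\in\mathcal F_d$.

On the open ball of radius $\Delta/L$ around $x^{(t)}$ we have $f=aF$. Moreover, $F(x+\tau(e_1+w))=F(x)+\tau$ identically. By Fact 1, every $\xi\in\partial_\delta f(x^{(t)})$ satisfies $\langle\xi,e_1+w\rangle=a$, which gives the distance bound. □

### 4.2 Hardness Results

*Proof (of Theorem 1)* Choose $a$ with $\varepsilon\sqrt{2r+1}<a<L$. Run a deterministic algorithm for at most $T-2$ calls, answering a call at $\bar x$ with the function $x\mapsto a(x_1-\bar x_1)$. List the origin, the queries, and the output if there is one. Repeat points to make the list have length $T$.

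Lemmas 1 and 2 give a piecewise linear $f\in\mathcal J_{k,d}$ that is consistent with all the answers and for which no listed point is $(\varepsilon,\delta)$-GAS. On this $f$, the algorithm repeats the same run, so it does not produce a correct output within $T-2$ calls.

For $T=\lfloor r\ln d/\ln\ln d\rfloor$ and fixed $r$, we have
$$T\ln(rT)\le r\ln d-\frac{r\ln d}{\ln\ln d}\,(\ln\ln\ln d-2\ln r).$$
The subtracted term tends to infinity, while $\ln\binom{d-1}r=r\ln d-O_r(1)$. This proves the asymptotic bound. □

*Proof (of the lower bound in Theorem 3)* This is the rotation argument of [15]. Assume $d\ge3$, and repeat the preceding proof with $T=d-1$ and $\varepsilon\sqrt2<a<L$. There is a unit vector $w$ orthogonal to $e_1,x^{(2)},\dots,x^{(T)}$. Apply Lemma 2 with $\psi(x)=\langle w,x\rangle$. The resulting function belongs to $\mathcal R_{2,d}$. □

### 4.3 The Algorithm for Juntas

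From now on we replace $f$ by $f(\delta\,\cdot)/(L\delta)$. Thus $L=\delta=1$ and $0<\varepsilon\le1$, and the new ratio $\Delta/\varepsilon$ equals the original $\Delta/(\varepsilon\delta)$.

In this subsection, $f(x)\equiv f(x_J)$ with $|J|=k$. After replacing $k$ by $\min\{k+1,d\}$, we may assume that $1\in J$. Set
$$q=\Big\lceil\frac{6\sqrt k}\varepsilon\Big\rceil,\qquad m=\max\Big\{(kq)^2,\ \big\lceil(\ln d)^{1/(4k+8)}\big\rceil\Big\}.$$

#### 4.3.1 A Small Test Set

**Lemma 3** *There is a set $Y\subseteq[m]^d$ of size at most $N=\lceil2(k\ln d+m^k)/\ln m\rceil$ with the following property. For every $k$-set $K\subseteq[d]$ and every nonzero integer vector $w\in\mathbb R^K$ with $\|w\|_\infty\le q$, there are $y,y'\in Y$ and an integer $n\ge1$ such that $y_K-y'_K=nw$.*

*Proof* Draw $N$ independent uniform points from $[m]^d$. A fixed subset of $[m]^K$ of size at most $m^{k-1/2}$ contains all their projections with probability at most $m^{-N/2}$. There are at most $d^k2^{m^k}$ choices of $K$ and of the subset, and
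$$d^k\,2^{m^k}m^{-N/2}\le(2/e)^{m^k}<1.$$
So there is a $Y$ whose projection onto each $K$ has more than $m^{k-1/2}\ge kq\,m^{k-1}$ distinct points.

Given $K$ and $w$, partition $[m]^K$ into maximal arithmetic progressions with difference $w$. The first term $z$ of such a progression has $z_j-w_j\notin[m]$ for some $j\in K$. Hence there are at most $kq\,m^{k-1}$ progressions, and one of them contains two distinct projected points. □

We fix such a $Y$. It can be found by exhaustive search, with no oracle calls.

#### 4.3.2 Nearly Affine Patches

Let $\emptyset\ne S\subseteq J$ and $x\in\mathbb R^S$. A *patch at $x$* is a tuple $(c,h,b,g)$ with $c,g\in\mathbb R^S$, $h>0$ and $b\in\mathbb R$ such that, for $R=hm\sqrt k$, we have $\mathbb B_R(c)\subseteq\mathbb B_1(x)$ and
$$|f(c+e)-b-\langle g,e\rangle|\le h/2\qquad\text{for all }e\in\mathbb R^S,\ \|e\|\le R.\tag{2}$$
The patch *passes the test* if
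$$|f(c+hy)-b-h\langle g,y\rangle|\le h\qquad\text{for all }y\in Y.\tag{3}$$

**Lemma 4** *Let $v\in\mathbb R^S$ be a unit vector with $f(x-v/2)\ge f(x)-\varepsilon/16$. From $(k/\varepsilon)^{O(k)}m^{k+2}$ function values, one can compute a patch at $x$ with $\|g\|\le2$ and $\langle g,v\rangle\le\varepsilon/4$.*

*Proof* All points in this proof lie in $\mathbb R^S$. Put
$$M=16/\varepsilon,\qquad\theta=1/(8Mm\sqrt k),\qquad G(z)=M\langle v,z\rangle-f(z).$$
We maintain an ordered pair $(p,p')$ with length $\ell=\|p-p'\|$, midpoint $c$, direction $u=(p-p')/\ell$ and slope $\sigma=(G(p)-G(p'))/\ell$. The initial pair is $(x,x-v/2)$, whose slope is at least $M-\varepsilon/8$.

In one sweep, evaluate $G$ on a $\theta^2\ell$-net of $\mathbb B_{\theta\ell}(c)\cap\mathbb R^S$ consisting of at most $(3/\theta)^k$ points of that ball. If, for some net point $z$, one of the pairs $(p,z)$ and $(z,p')$ has slope at least $\sigma+\theta^2$, adopt that pair and repeat. Otherwise stop. No slope exceeds $M+1$, so there are at most $2\theta^{-2}$ sweeps. This gives the query bound.

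A new pair has length between $\ell/3$ and $2\ell/3$, and its midpoint is within $\ell/3$ of $c$. The balls $\mathbb B_\ell(c)$ are therefore nested, and all of them lie in $\mathbb B_1(x)$.

Consider the final pair, and put $b_0=(G(p)+G(p'))/2$. For a net point $z=c+e$, the stopping rule gives
$$G(p)-(\sigma+\theta^2)\|\tfrac\ell2u-e\|\le G(z)\le G(p')+(\sigma+\theta^2)\|\tfrac\ell2u+e\|.$$
Both norms are at most $\ell$. By concavity of the square root, we also have $\|\frac\ell2u\pm e\|\le\frac\ell2\pm\langle u,e\rangle+\theta^2\ell$. Consequently,
$$|G(c+e)-b_0-\sigma\langle u,e\rangle|\le(\sigma+1)\theta^2\ell$$
at the net points. The left side is $(2M+2)$-Lipschitz in $e$. Thus it is at most $(3M+4)\theta^2\ell\le4M\theta^2\ell$ whenever $\|e\|\le\theta\ell$. Define
$$R=\theta\ell,\qquad h=\frac R{m\sqrt k},\qquad b=M\langle v,c\rangle-b_0,\qquad g=Mv-\sigma u.$$
Since $4M\theta^2\ell=h/2$, condition (2) holds.

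If $g\ne0$, applying (2) at $e=\pm Rg/\|g\|$ gives $2R\|g\|\le2R+h$, so $\|g\|\le2$. Finally, $\sigma=\|Mv-g\|$ and $\sigma\ge M-\varepsilon/8$ imply
$$2M\langle g,v\rangle=M^2-\sigma^2+\|g\|^2\le M\varepsilon/4+4.$$
Hence $\langle g,v\rangle\le\varepsilon/8+2/M=\varepsilon/4$. □

**Lemma 5** *Suppose that finitely many patches at $x$ all pass the test, and that a convex combination of their vectors $g$ has norm at most $\varepsilon/2$. Then $x$ is an $(\varepsilon,1)$-GAS point of $f$ on $\mathbb R^d$.*

*Proof* Suppose not, and take a unit vector $v\in\mathbb R^J$ satisfying (1). Round each coordinate of $qv$ to a nearest integer. This gives a nonzero integer vector $w\in\mathbb R^J$ with $\|w\|_\infty\le q$ and $\|w-qv\|\le\sqrt k/2$. Thus
$$\langle\xi,w\rangle>q\varepsilon-\sqrt k/2\qquad\text{for all }\xi\in\partial_1f(x).\tag{4}$$
By hypothesis, one of the patches has
$$\langle g,w\rangle\le\varepsilon\|w\|/2\le q\varepsilon/2+\sqrt k/4.$$
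By Lemma 3, choose $y,y'\in Y$ with $y_J-y'_J=nw$ and $n\ge1$. Both $c+hy_J$ and $c+hy'_J$ lie in $\mathbb B_R(c)\subseteq\mathbb B_1(x)$. Since $S\subseteq J$, replacing $y$ by $y_J$ changes no term of (3). So Fact 1 and (3) give a $\xi\in\partial_1f(x)$ with
$$hn\langle\xi,w\rangle=f(c+hy_J)-f(c+hy'_J)\le hn\langle g,w\rangle+2h.$$
Dividing by $hn$ and using (4), we get $q\varepsilon/2<3\sqrt k/4+2<3\sqrt k$. This contradicts the choice of $q$. □

#### 4.3.3 Reading Off a Coordinate

If only one coordinate in a candidate set matters, then moving $m$ parts of the set by suitably different amounts reveals the right part in one query. We proceed as if this were the case and check each answer. The check can fail at most $k-1$ times.

**Lemma 6** *Let $p,u\in\mathbb R^d$ satisfy $|f(p+u)-f(p)|\ge\|u\|_\infty/(2m)>0$. An element of $J\cap\operatorname{supp}(u)$ can be found from $2\lceil\log_md\rceil+O(km+k^2\ln k)$ function values.*

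*Proof* We maintain a base point $p$ and a set $B$, initially $\operatorname{supp}(u)$, such that
$$D:=f(p+u_B)-f(p)\ne0.$$
This ensures that $B\cap J\ne\emptyset$. We stop when $|B|=1$.

The search runs in phases, during each of which $p$ is fixed. At the start of a phase, put $B_0=B$ and $\phi(t)=f(p+tu_{B_0})$. Find $t_1,\dots,t_m\in[0,1]$ at which $\phi$ takes distinct values; this *calibration* is described below. Then repeat the following step. Partition $B$ into possibly empty sets $B_1,\dots,B_m$ of size at most $\lceil|B|/m\rceil$, and evaluate
$$f\Big(p+\sum_{i=1}^mt_iu_{B_i}\Big).\tag{5}$$

- If (5) equals $\phi(t_i)$ for some $i$, and one more query shows that $f(p+u_{B_i})=f(p+u_B)$, replace $B$ by $B_i$. This *fast step* leaves $D$ unchanged.
- Otherwise, evaluate $f$ at $p_i=p+u_{B_1\cup\dots\cup B_i}$ for $0\le i\le m$. Choose $i\ge1$ maximizing $|f(p_i)-f(p_{i-1})|$, replace $(p,B)$ by $(p_{i-1},B_i)$, and begin a new phase. The increments sum to $D$ and at most $k$ of them are nonzero, so this *slow step* reduces $|D|$ by a factor of at most $k$.

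There are at most $\lceil\log_md\rceil$ steps in all. Suppose that $B_0\cap J\subseteq B_i$ at some step. Then the point in (5) agrees on $J$ with $p+t_iu_{B_0}$, and $p+u_{B_i}$ agrees on $J$ with $p+u_B$, so the step is fast. After a slow step, therefore, $B\cap J$ is a nonempty proper subset of the old $B_0\cap J$. It follows that there are at most $k-1$ slow steps and $k$ phases, and that always
$$|D|\ge k^{1-k}\|u\|_\infty/(2m).\tag{6}$$

It remains to describe the calibration. Changing the sign of $\phi$ if necessary, assume that $\phi(0)<\phi(1)$. Maintain $t_-<t_+$ and $\alpha<\beta$ such that $\phi(t_-)\le\alpha<\beta\le\phi(t_+)$ and no recorded value lies in $(\alpha,\beta)$. Start from $(t_-,t_+,\alpha,\beta)=(0,1,\phi(0),\phi(1))$, and repeatedly query $t=(t_-+t_+)/2$.

- If $\phi(t)\le\alpha$, set $t_-=t$. If $\phi(t)\ge\beta$, set $t_+=t$. In both cases the ratio $(\beta-\alpha)/(t_+-t_-)$ doubles.
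- Otherwise, record $t$ and its value, which is new. Set $(t_-,\alpha)=(t,\phi(t))$ if $\phi(t)\le(\alpha+\beta)/2$, and $(t_+,\beta)=(t,\phi(t))$ if not. The ratio does not decrease.

The ratio starts at $|D|$. It never exceeds the Lipschitz constant of $\phi$, which is at most $\sqrt k\|u\|_\infty$. By (6), it doubles at most $\log_2(2mk^k)$ times. So $m$ distinct values are recorded within $m+\log_2(2mk^k)$ queries. Adding the costs of the steps and the calibrations proves the lemma. □

#### 4.3.4 Assembling the Algorithm

*Proof (of Theorem 2)* Start with $S=\{1\}$ and $x=0$. Repeat the following round, which preserves $S\subseteq J$ and $x\in\mathbb R^S$.

1. **Descend.** Let $V$ be an $(\varepsilon/8)$-net of the unit sphere of $\mathbb R^S$, consisting of at most $(17/\varepsilon)^k$ unit vectors. While some $v\in V$ satisfies $f(x-v/2)<f(x)-\varepsilon/16$, replace $x$ by $x-v/2$.
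2. **Find patches.** For each $v\in V$, use Lemma 4 to compute a patch with vector $g_v$. Let $\bar g$ be the shortest element of $\operatorname{conv}\{g_v:v\in V\}$. By Carathéodory's theorem, keep at most $k+1$ patches whose vectors have $\bar g$ in their convex hull.
3. **Test.** If all the kept patches satisfy (3), output $x$.
4. **Enlarge $S$.** Otherwise, take a kept patch and a $y\in Y$ that violate (3). Apply Lemma 6 with $p=c+hy_S$ and $u=h(y-y_S)$, and add the resulting coordinate to $S$.

*Correctness.* If $\bar g\ne0$, choose $v\in V$ within $\varepsilon/8$ of $\bar g/\|\bar g\|$. By minimality of $\bar g$ and Lemma 4,
$$\|\bar g\|\le\big\langle g_v,\bar g/\|\bar g\|\big\rangle\le\varepsilon/4+2\cdot\varepsilon/8=\varepsilon/2.$$
Thus any output is $(\varepsilon,1)$-GAS by Lemma 5.

In Step 4, condition (2) at $e=hy_S$ and the failure of (3) give $|f(p+u)-f(p)|>h/2$. In particular, $0<\|u\|_\infty\le hm$, so Lemma 6 applies and returns an element of $J\setminus S$. The algorithm therefore stops within $k$ rounds.

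*Complexity.* There are at most $16\Delta/\varepsilon$ moves in the whole run. Step 1 thus costs at most $1+(16\Delta/\varepsilon+k)(17/\varepsilon)^k$ queries in total. By Lemmas 3, 4 and 6, Steps 2–4 cost in total at most
$$k\Big[(k/\varepsilon)^{O(k)}m^{k+2}+(k+1)N+2\lceil\log_md\rceil+O(km+k^2\ln k)\Big]\le O\Big(\frac{k^3\ln d}{\ln m}\Big)+(k/\varepsilon)^{O(k)}m^{k+2}.$$
Since $\ln m\ge\ln\ln d/(4k+8)$, the first term is $O(k^4\ln d/\ln\ln d)$. By the choice of $m$ and the inequality $st\le s^2+t^2$, the second is at most
$$(k/\varepsilon)^{O(k)}(\ln d)^{1/4}\le(k/\varepsilon)^{O(k)}+\sqrt{\ln d}.$$
Finally, $\sqrt{\ln d}\le\ln d/\ln\ln d$ for $d\ge3$. Undoing the normalization completes the proof. □

### 4.4 Direct Search Through an Unknown Projection

We keep the normalization $L=\delta=1$. The next lemma is the usual direct search (cf. [7, Theorem 2.3]), except that the directions need to form a net only after projection.

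**Lemma 7** *Let $f(x)\equiv H(Ux)$ belong to $\mathcal R_{k,d}$. Suppose that a finite set $W\subseteq\mathbb R^d$ is given such that every unit vector of $\mathbb R^k$ is within $\varepsilon/2$ of $UW$. Then an $(\varepsilon,1)$-GAS point can be found from $1+(1+2\Delta/\varepsilon)|W|$ function values.*

*Proof* Starting from $0$, move from $x$ to $x-y$ as long as some $y\in W$ lowers $f$ by more than $\varepsilon/2$. There are at most $2\Delta/\varepsilon$ moves.

Suppose that $x$ is not $(\varepsilon,1)$-GAS. The vector $v$ in (1) lies in the row space of $U$, so $\|Uv\|=1$. Fact 1 gives $f(x-v)<f(x)-\varepsilon$. Choose $y\in W$ with $\|Uy-Uv\|\le\varepsilon/2$. Since $H$ is $1$-Lipschitz, $f(x-y)<f(x)-\varepsilon/2$, and the search does not stop at $x$. □

*Proof (of Proposition 1)* Query the origin, and let $g$ be the shortest element of $\partial f(0)$. If $g=0$, output the origin. Otherwise, for $\mathcal R_{1,d}$, apply Lemma 7 with $W=\{\pm g/\|g\|\}$.

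For $\mathcal J_{2,d}$, choose $i$ with $g_i\ne0$. Then $J=\{i,j\}$ for some unknown $j$. Whatever $j$ is, the $(i,j)$-coordinates of $se_i+t\sum_{l\ne i}e_l$ are $(s,t)$. Let $W$ consist of these vectors, with $(s,t)$ ranging over $\lceil2\pi/\varepsilon\rceil$ equally spaced points of the unit circle, and apply Lemma 7. □

*Proof (of the upper bound in Theorem 3)* By Lemma 7, it suffices to find a small set $W$ that meets all the sets
$$E_{U,v}=\{y\in\mathbb R^d:\|Uy-v\|^2\le\varepsilon^2/4\},\qquad UU^\top=I,\ \|v\|=1.$$
If $y$ is Gaussian with mean zero and covariance $I_d/k$, then $Uy$ has covariance $I_k/k$. On $\mathbb B_{\varepsilon/2}(v)$, the density of $Uy$ is at least $(k/(2\pi))^{k/2}e^{-9k/8}$. This ball contains a cube of side $\varepsilon/\sqrt k$. Since $\sqrt{2\pi}\,e^{9/8}<8$, each $E_{U,v}$ has probability at least $\mu=(\varepsilon/8)^k$.

We now use two standard results.

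- If membership of each point in a family of sets is decided by one polynomial inequality of bounded degree in $n$ real parameters, then the family has VC dimension $O(n)$ [9].
- For a semialgebraic family of VC dimension $D$, a probability measure and $\mu\le1/2$, some set of $O((D/\mu)\ln(1/\mu))$ points meets every member of measure at least $\mu$. This is the $\varepsilon$-net theorem [11].

Here the degree is two and $n=k(d+1)$. We obtain $|W|=O\big(k^2d\,(8/\varepsilon)^k\ln(8/\varepsilon)\big)$. The set $W$ depends only on $k$, $d$ and $\varepsilon$, so the resulting algorithm is deterministic. □

## 5 Concluding Remarks

For a Lipschitz function of a fixed number $k\ge3$ of unknown variables, deterministic Goldstein stationarity costs $\Theta(\log d/\log\log d)$ oracle calls when the variables are coordinates, and $\Theta(d)$ when they are linear forms. Our bounds are not tight in $k$: for small tolerances, the coefficient of $\ln d/\ln\ln d$ is only located between $\lfloor(k-1)/2\rfloor$ and $O(k^4)$. We also do not know whether the coefficient of $d$ in Theorem 3 can be made polynomial in $k$ and independent of the tolerances. Finally, Lemma 5 relies on convex combinations of subgradients. It would be interesting to know whether $o(\log d)$ calls suffice to get near a point of a junta that has a single small subgradient.
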